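# The Exact Price of a Label in the Reduction from Proactive to Realizable Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Carbonell reduce learning from several noisy, priced oracles to realizable active learning. Each label that the realizable learner requests is decided by a sequential test and handed back for good. Their tests pay a factor $\ln N$ per label over $N$ requests, whatever the hypothesis class. We determine what a label must cost in this reduction, for every class.

The answer depends on the class through one integer $r$: the fewest mistakes that an online predictor can guarantee if it may abstain a bounded number of times. If $r=0$, the total cost is bounded. If $1\le r<\infty$, the optimal cost per label at confidence $1-\delta$ is exactly that of a one-sided test of level $1-(1-\delta)^{1/r}$. If $r=\infty$, the optimal total cost is $(\Gamma+o(1))N\ln N$ for an explicit $\Gamma$. The results cover known and unknown noise bounds, and the leading terms contain no factor for the number of oracles.

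**Keywords:** Proactive Learning, Sequential Testing, Online Learning, Cost Complexity

## 1 Introduction

### 1.1 Confidence Should Be Spent on Surprises

A proactive learner buys labels from $n$ oracles that differ in cost and reliability [Donmez & Carbonell, 2008]. [Yang & Carbonell, 2009] analyze it through a reduction called ProAL. A realizable active learner **A** picks examples. A subroutine, SeqHTRoutine, queries the oracles until it can tell **A** the true label, and its $i$th call may fail with probability $\delta/(4i^2)$. Let oracle $j$ have cost $c_j$ and noise at most $\alpha_j$, and put $\beta_j=1-2\alpha_j$. With their threaded test, each of $N$ labels costs

$$O\left(\min_j \frac{nc_j}{\beta_j^2}\ln\frac{nN}{\beta_j\delta}\right).\tag{1}$$

The same $\ln N$ appears in the single-oracle reduction of [Kääriäinen, 2006].

This way of dividing $\delta$ ignores the hypothesis class $\mathcal F$. Suppose we screen compounds and know that at most three are active. The subroutine can expect the label "inactive" every time and treat its two possible errors differently. A false alarm can occur on any of $N$ compounds, so it must be very unlikely. Guarding against it is expensive only on the three active compounds. Guarding against a miss is paid for on every compound, but a miss can occur only three times, so each may have probability near $\delta/3$. The cost per label then does not grow with $N$.

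We ask which property of a general class plays the role of the number three, and what the best possible subroutine pays. The property is neither the VC dimension nor the Littlestone dimension $L$. It is the *rank* $r$ described in the abstract.

| Class | Rank | Optimal cost of $N$ labels |
|---|---|---|
| finite | $0$ | $O(1)$ |
| infinite, $L<\infty$ | $1\le r\le L$ | $\big(W_\alpha(1-(1-\delta)^{1/r})+o(1)\big)N$ |
| $L=\infty$ | $\infty$ | $(\Gamma_\alpha+o(1))N\ln N$ |

Here $W_\alpha(p)$ is the least cost of confirming one correct guess when a wrong guess may slip through with probability $p$. The constant $\Gamma_\alpha$ is $\min_j c_j/\mathrm{kl}(\alpha_j,1-\alpha_j)$, where $\mathrm{kl}$ is binary relative entropy. In the middle row, even with unknown reliabilities, (1) can be replaced asymptotically by any number above

$$2\min_j\frac{c_j}{\beta_j^2}\,\ln\frac{2r}{\delta}.\tag{2}$$

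The closest earlier results concern bit strings with at most $k$ ones, read through one oracle of known noise $\alpha$. Threshold and counting problems on them take $\Theta(N\ln(k/\delta))$ queries [Feige et al., 1994]. The leading constant is $1/\mathrm{kl}(\alpha,1-\alpha)$ as $\delta\to0$ [Wang et al., 2024, Gu et al., 2025]. The algorithm of [Gu et al., 2025] checks the bits one at a time with an asymmetric test, as in our screening example. We use that idea, and obtain results for every class, every fixed $\delta$, and several oracles with unknown, example-dependent noise.

The tradeoff between mistakes and abstentions is due to [Sayedi et al., 2010]. Our rank is the least mistake budget at which the extended Littlestone dimension of [Zhang & Chaudhuri, 2016] is finite. Our main step is a converse: any cheap subroutine can be turned into a predictor that makes few mistakes.

Two limits should be stated. First, the lower bounds concern subroutines that must serve every **A** and cannot withdraw a label. They do not apply to all proactive learners. Second, when $2\le r<\infty$ and the noise bounds are unknown, optimality means that no larger level can be achieved at all $\alpha$ together. In the other cases it holds at each $\alpha$ separately.

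Section 2 gives the definitions. Section 3 constructs subroutines for finite rank, and Section 4 proves the matching lower bound. Section 5 treats infinite rank. Section 6 combines the results and gives examples, and Section 7 lists open questions.

## 2 Formal Definition of the Price of a Label

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to\{\pm1\}$, with target $f^*\in\mathcal F$. Oracle $j$ charges $c_j>0$ per answer. Its answer at $x$ is wrong with probability $\nu_j(x)$, independently of all other answers. Inequalities between vectors are coordinatewise.

The learner knows a *ceiling* $a\in(0,1/2]^n$. A vector $\alpha\ge0$ is *admissible* if $\alpha\le a$ and every $\alpha_j<1/2$. The noise satisfies $\nu(x)\le\alpha$ for all $x$, for some admissible $\alpha$ that the learner is not told. The setting of [Yang & Carbonell, 2009] is $a=(1/2,\dots,1/2)$. Known noise bounds correspond to $a=\alpha$.

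A *routine* receives a stream $x_1,x_2,\dots$ and must return a label for $x_i$ before it sees $x_{i+1}$. It may randomize and may query any example received so far. It knows $\mathcal F$ but not the length of the stream. It suffices to consider streams fixed in advance: given the unlabeled data and coins of **A**, the target determines all requests up to the first wrong label.

Fix $\delta\in(0,1)$. A routine is *$\delta$-sound* if, for every stream, target and admissible noise, each call halts almost surely and all returned labels are right with probability at least $1-\delta$.

Let $C_N$ be the amount spent on the first $N$ examples, not counting calls after the first wrong label. The *price* of the routine at $\alpha$ is the infimum of those $w$ for which

$$\sup\,\mathbb P(C_N>wN)\to0\qquad(N\to\infty).$$

The supremum is over streams, targets and noise $\nu\le\alpha$. With a $\delta/2$-sound routine of price below $w$, ProAL learns at cost $wN(\epsilon,\delta/2)$ with probability $1-\delta-o(1)$, where $N(\epsilon,\delta/2)$ is the sample complexity of **A**.

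**The rank.** A *predictor* is a deterministic rule that sees an example, guesses its label or abstains, and is then told the true label. It is an *$(M,K)$-predictor* if it makes at most $M$ mistakes and $K$ abstentions on every stream labeled by a member of $\mathcal F$. The *rank* $r$ is the least $M$ for which an $(M,K)$-predictor exists with $K$ finite. If there is none, $r=\infty$.

The Littlestone dimension $L$ is the supremum of the depths of complete binary trees of examples in which every branch is realized by $\mathcal F$. It equals the least $M$ for which an $(M,0)$-predictor exists [Littlestone, 1988].

**Lemma 1.** *We have $r\le L$. The rank is finite if and only if $L$ is finite, and zero if and only if $\mathcal F$ is finite.*

*Proof.* The inequality is immediate. Replacing abstentions by guesses gives $L\le M+K$.

If $\mathcal F$ is finite, abstain exactly when the consistent hypotheses disagree. This is a $(0,|\mathcal F|-1)$-predictor. If $\mathcal F$ is infinite, we can always present an example on which the consistent hypotheses disagree, and label it so that infinitely many remain. A predictor that never errs must abstain every time. □

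**Checks.** A *check* takes an example and a guess $y$. It makes a bounded number of queries at that example, sees whether each answer agrees with $y$, and then *accepts* or *doubts*. It may be adaptive and randomized, so it is a mixture of finitely many decision trees. It has *level* $p$ if it accepts a wrong guess with probability at most $p$ under every noise vector $\nu\le a$.

Consider the level-$p$ checks that doubt a right guess with probability at most $\eta$ under every $\nu\le\alpha$. Let $W_\alpha(p,\eta)$ be the infimum, over these checks, of the largest expected cost on a right guess under $\nu\le\alpha$. Define

$$W_\alpha(p)=\sup_{\eta>0}W_\alpha(p,\eta).$$

This quantity does not involve $\mathcal F$. The analysis of [Wald, 1945] determines it up to the overshoot of a single answer.

**Lemma 2.** *$W_\alpha$ is continuous and strictly decreasing on $(0,1)$. Let $\gamma=\min_jc_j/\mathrm{kl}(\alpha_j,1-a_j)$, attained at $j$. Then*

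$$\gamma\ln\frac1p\ \le\ W_\alpha(p)\ \le\ \gamma\left(\ln\frac1p+\ln\frac{1-\alpha_j}{a_j}\right).\tag{3}$$

*Proof.* Compare a right guess under noise $\alpha$ with a wrong guess under noise $a$. Each unit of cost adds at most $1/\gamma$ to the relative entropy between the two transcripts. By data processing, $W_\alpha(p,\eta)\ge\gamma\,\mathrm{kl}(1-\eta,p)$ for $\eta<1-p$. Letting $\eta\to0$ gives the lower bound.

For the upper bound, query oracle $j$ and keep a product that starts at $1$. Multiply it by $(1-\alpha_j)/a_j$ for each agreement and by $\alpha_j/(1-a_j)$ for each disagreement. Accept when it reaches $1/p$.

On a wrong guess the product is a nonnegative supermartingale, so the level is $p$. On a right guess the stopping time is stochastically largest at noise $\alpha_j$, and Wald's identity bounds the expected cost by the right side of (3). Doubting after a large fixed number of queries makes this a check, with doubt probability as small as we wish.

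Mixing checks shows that $W_\alpha$ is convex, hence continuous. Mixing with immediate acceptance gives $W_\alpha(p')\le\frac{1-p'}{1-p}W_\alpha(p)$ for $p<p'$. □

For $1\le r<\infty$ we write

$$p^*=1-(1-\delta)^{1/r}\ \ge\ \delta/r .$$

## 3 Prediction based Proactive Learner

We first give the threaded test ST1 of [Yang & Carbonell, 2009] a separate confidence parameter for each label. Let $\rho(m,\delta')=\sqrt{2\ln(2nm^2/\delta')/m}$.

```
SequentialTest4(x, y, δ1, δ2)   (denoted as ST4)
m_j ← 0 for every oracle j
repeat
    query the oracle j with least (m_j + 1)c_j;  m_j ← m_j + 1
    z ← y · (average of the answers of oracle j)
    if z >  ρ(m_j, δ1), return  y
    if z < −ρ(m_j, δ2), return −y
```

By Hoeffding's inequality, ST4 returns $y$ wrongly with probability at most $\sum_{j,m}\delta_1/(2nm^2)\le\delta_1$. Likewise, it returns $-y$ wrongly with probability at most $\delta_2$.

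Its cost is controlled by the parameter of the *true* label alone. Let $\delta'=\delta_1$ if $y$ is right and $\delta'=\delta_2$ otherwise, and fix any $j$. We have $\rho(m,\delta')\le\beta_j/2$ once $m$ exceeds a constant times $\beta_j^{-2}\ln(2n/(\beta_j\delta'))$. For such $m$, the test continues past the $m$th answer of oracle $j$ with probability at most $e^{-m\beta_j^2/8}$. At that moment no oracle has been paid more than $mc_j$. So for a universal constant $k$ and all $u\ge0$,

$$\mathbb P\left(\text{cost}>\frac{knc_j}{\beta_j^2}\Big(\ln\frac{2n}{\beta_j\delta'}+u\Big)\right)\le e^{-u}.\tag{4}$$

This already improves (1) at finite $N$. Let pProAL be ProAL with the following routine. Run an $(M,K)$-predictor, $M\ge1$, on the labels returned so far. If it guesses $y$ at $x_i$, call ST4 with $\delta_1=\delta/(8M)$ and $\delta_2=\delta/(16i^2)$. If it abstains, call ST4 with both parameters equal to $\delta/(16i^2)$.

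**Theorem 1.** *Let $N=N(\epsilon,\delta/2)$. For a universal constant $k'$, the cost complexity of pProAL is at most*

$$\min_j\frac{k'nc_j}{\beta_j^2}\left(N\ln\frac{2nM}{\beta_j\delta}+\min(N,M+K)\ln N\right).$$

*In particular, if $1\le L<\infty$, the $N$ inside the logarithm of (1) can be replaced by $2L$.*

*Proof.* Until a wrong label is returned, the predictor sees only true labels. So a wrong label occurs with probability at most $M\cdot\delta/(8M)+\sum_i\delta/(16i^2)<\delta/4$.

Apply (4) to each call. We have $\delta'=\delta/(8M)$ on all but $M+K$ calls, and $\delta'\ge\delta/(16N^2)$ on the others. The excess $U_i\ge0$ of call $i$, in the units of $u$, satisfies $\mathbb E[e^{U_i/2}\mid\text{past}]\le2$. Hence $\sum_iU_i\le2N\ln2+2\ln(4/\delta)$ with probability at least $1-\delta/4$. The remaining $\delta/2$ covers the failure of **A**.

For the last claim, take $(M,K)=(L,0)$ and use $\min(N,L)\ln N\le N\ln(eL)$. □

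To reach the exact price, we put a check in front of ST4. The best check depends on the unknown $\alpha$, so we select it by optimism, as in bandit algorithms [Auer et al., 2002, Abraham et al., 2013].

Fix $0<p<p^*$, and choose $\sigma>0$ with $p+\sigma<1$ and $(1-p-\sigma)^r(1-\sigma)\ge1-\delta$. Fix an $(r,K)$-predictor. List as $T_1,T_2,\dots$ all level-$p$ checks with rational mixing weights. By inserting copies of the check that doubts at once, we may assume that $T_l$ makes at most $l$ queries. The list does not depend on $\alpha$.

*Epoch* $t$ consists of the examples $x_i$ with $2^{t-1}\le i<2^t$.

```
SequentialTest5(x_i), in epoch t   (denoted as ST5)
(at the start of the epoch, S_l ← 0 and u_l ← 0 for l ≤ t)
if the predictor abstains, return ST4(x_i, +1, σ/(2i²), σ/(2i²))
y ← the predictor's guess
choose l ≤ t with least index (S_l − 2^(2t/3))/u_l     (−∞ if u_l = 0)
if T_l accepts y, label ← y
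else label ← ST4(x_i, y, σ, σ/(2i²))
add the whole cost of this call to S_l;  u_l ← u_l + 1
return label
```

**Theorem 2.** *Let $1\le r<\infty$ and $0<p<p^*$. Then ST5 is $\delta$-sound, and its price is at most $W_\alpha(p)$ at every admissible $\alpha$.*

*Proof.* We begin with soundness. Fix the stream and the target. While all returned labels are right, the predictor errs only at a fixed set of at most $r$ positions. At each of them, the conditional probability of a wrong label is at most $p+\sigma$. At any other position $i$ it is at most $\sigma/(2i^2)$. So all labels are right with probability at least $(1-p-\sigma)^r(1-\sigma)\ge1-\delta$.

We turn to the cost. Fix $\alpha$ and $\varepsilon>0$, and count costs after the first wrong label as zero. All estimates below are uniform over streams, targets and noise $\nu\le\alpha$.

When the guess is right, (4) bounds the mean cost of the call to ST4 by a constant $F$ that does not depend on $i$. It also bounds the second moment. Some check $T_{l^*}$ in the list has, on a right guess, expected cost at most $W_\alpha(p)+\varepsilon$ and doubt probability at most $\varepsilon/F$. Indeed, take a nearly optimal check for $\eta=\varepsilon/(2F)$, round its weights down to nearby rationals, and give the leftover weight to immediate doubt.

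A call that uses $T_{l^*}$ on a right guess thus has conditional mean cost at most $w=W_\alpha(p)+2\varepsilon$, and bounded variance. Call epoch $t\ge l^*$ *good* if both of the following hold.

1. No call in the epoch costs more than $t^2$.
2. At all times in the epoch, the calls that used $T_{l^*}$ on a right guess have cost at most $w$ times their number, plus $2^{2t/3}/2$.

For large $t$, the first condition fails with probability at most $2^te^{-t^{3/2}}$, by (4). The second fails with probability $O(2^{-t/3})$, by Kolmogorov's maximal inequality for martingales.

Consider a good epoch with $rt^2\le2^{2t/3}/2$. At most $r$ guesses are wrong, so $S_{l^*}\le wu_{l^*}+2^{2t/3}$ throughout. The index of $l^*$ therefore never exceeds $w$, and neither does the index of any check at the moment it is chosen. It follows that at all times

$$S_l\le wu_l+2^{2t/3}+t^2\qquad\text{for every }l\le t.$$

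So the first $u$ calls of the epoch cost at most $wu+t(2^{2t/3}+t^2)+Kt^2$.

The epochs with $t\le\frac12\log_2N$ have expected total cost $O(\sqrt N\ln N)$. All later epochs are good with probability $1-o(1)$. Summing over epochs gives $C_N\le wN+o(N)$ with probability $1-o(1)$. Since $\varepsilon$ was arbitrary, the price is at most $W_\alpha(p)$. □

## 4 Lower Bound via a Reduction to Prediction

A routine need not be built from a predictor, but we can extract one from it. If the routine would accept some label too readily, we guess that label. Soundness limits how often such a guess can be wrong. If it is careful about both labels, we abstain, and its cost limits how often this can happen. As in the conservative algorithms of [Littlestone, 1988], we forget every example that we guessed correctly.

**Theorem 3.** *Let $1\le r<\infty$ and $p^*<q<1$. Every $\delta$-sound routine has price at least $W_\alpha(q)$ at some admissible $\alpha$. If $a$ is admissible, this holds at $\alpha=a$. If $r=1$, it holds at every admissible $\alpha$.*

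*Proof.* We construct admissible vectors $\alpha^0\le\dots\le\alpha^r$, assuming that the price at $\alpha^s$ is below $W_{\alpha^s}(q)$ for $s=0,\dots,r-1$. From this we obtain an $(r-1,K)$-predictor with $K$ finite, which contradicts the definition of $r$. The vector $\alpha^0$ is arbitrary, and if $\alpha^0=a$ then all the vectors equal $a$. So all three claims follow.

**Constants.** Fix $q'\in(p^*,q)$. Given $\alpha^s$, choose $v_s,w_s,\eta_s>0$ with

$$\text{price at }\alpha^s\ <\ v_s\ <\ w_s\ <\ W_{\alpha^s}(q,2\eta_s).\tag{5}$$

Put $B_s=w_s/\eta_s$. Choose an admissible $\alpha^{s+1}\ge\alpha^s$ so close to $a$ that

$$\frac{B_s}{\min_jc_j}\,\max_j\,(a_j-\alpha_j^{s+1})\le q-q'.\tag{6}$$

**The predictor.** It keeps a *record*, which is a list of distinct examples, each with its true label and a noise vector. A record determines the law of a run of the routine on that list. The run *survives* if all its labels are right. Every record below is consistent with $f^*$ and has noise at most $\alpha^r$. Its survival probability is therefore at least $1-\delta$.

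Suppose $s<r$ mistakes have been made and $x$ arrives. If $x$ is in the record, guess its recorded label. Otherwise define a check $T^y$ for each $y\in\{\pm1\}$ as follows.

Draw the state of the routine after a run on the record, conditioned on survival, and give it $x$. Forward its queries at $x$ to the oracles, and simulate its queries at recorded examples. Interrupt it before any query that would take the cost of this call above $B_s$. Accept if it returns $y$, and doubt otherwise.

There are two cases.

*Case 1: some $T^y$ does not have level $q$.* Guess $y$. If the guess is right, leave the record unchanged.

Suppose it is wrong. There is a noise vector $\nu\le a$ under which $T^y$ accepts the wrong guess with probability above $q$. Append $x$ with label $-y$ and noise $\min(\nu,\alpha^{s+1})$. The check receives at most $B_s/\min_jc_j$ answers. Coupling them and using (6), we see that it still accepts with probability above $q'$. So the survival probability is multiplied by at most $1-q'$.

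*Case 2: both checks have level $q$.* Abstain, and learn the true label $y$. By (5), there is a $\nu\le\alpha^s$ under which $T^y$ has expected cost above $w_s$ or doubts with probability above $2\eta_s$. Append $x$ with label $y$ and noise $\nu$.

Let $Z$ be the cost of the routine's call on this entry. Call the entry *costly* if

$$\mathbb E[\min(Z,B_s)\mid\text{survival so far}]\ge w_s.$$

The entry is costly if $T^y$ has expected cost above $w_s$. It is also costly if the interruption has probability above $\eta_s$, because $\eta_sB_s=w_s$. If neither holds, the routine returns $-y$ with probability above $\eta_s$. So an entry that is not costly multiplies the survival probability by at most $1-\eta_s$.

**Counting mistakes.** After $r$ mistakes the survival probability would be at most $(1-q')^r<1-\delta$. So the predictor makes at most $r-1$ mistakes.

**Counting abstentions.** Each abstention adds an entry, so it suffices to bound the length of the record. We show by induction on $s$ that, while exactly $s$ mistakes have been made, this length is bounded independently of the stream and the target.

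Let the record have length $N$ at such a time. Its noise is at most $\alpha^s$. By induction, only a bounded number of entries were added up to and including the $s$th mistake. Among the later ones, at most $\eta_s^{-1}\ln\frac1{1-\delta}$ are not costly.

Run the routine on the record. Let $\tau$ be the position of its first wrong label, or $N$ if there is none. Let $Z_i$ be the cost of call $i$, and put $Y=\sum_{i\le\tau}\min(Z_i,B_s)$. The event $\tau\ge i$ is survival of the first $i-1$ entries. Hence

$$\mathbb EY\ge w_s\,\mathbb E\tau-O(1).\tag{7}$$

Fix an integer $g\ge1$. The price at $\alpha^s$ is below $v_s$. So with probability $1-o(1)$, uniformly over records, we have $C_m\le v_sm$ at all the times $m=\lceil lN/g\rceil$, $l=1,\dots,g$. On this event, the first such time that is at least $\tau$ gives $Y\le v_s(\tau+N/g+1)$. Always $Y\le B_sN$. Therefore

$$\mathbb EY\le v_s\,\mathbb E\tau+v_sN/g+o(N).\tag{8}$$

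Since $\mathbb E\tau\ge(1-\delta)N$, (7) and (8) imply

$$(w_s-v_s)(1-\delta)\le v_s/g+o(1).$$

Choose $g$ so that $v_s/g$ is less than the left side. The inequality then fails for all large $N$, so $N$ is bounded. □

## 5 Audit based Proactive Learner

When $r=\infty$, the logarithm cannot be removed. Its best coefficient turns out to be the one for known noise,

$$\Gamma_\alpha=\min_j\frac{c_j}{\mathrm{kl}(\alpha_j,1-\alpha_j)},$$

read as $0$ if some $\alpha_j=0$.

Past examples cannot certify a noise bound, since the next example may be noisier than all of them. We therefore keep working bounds $b_j$ and audit them at random. A cheap preliminary test protects the few examples that violate them.

In epoch $t$, put $e_t=t^{-1/4}$, $\zeta_t=\delta/(8nt^5)$ and $\delta_t=\delta2^{-t}/(4t^2)$.

```
SequentialTest6(x), in epoch t   (denoted as ST6)
(at the start of the epoch, b_j ← e_t for every j)
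1. y ← ST4(x, +1, ζ_t, ζ_t)
2. if some b_j < 1/2:
       among these j, take one with least c_j / kl(b_j, 1 − b_j)
       h ← least integer with (b_j/(1 − b_j))^h ≤ δ_t
       query oracle j at most t² times; stop and accept y
           when agreements with y outnumber disagreements by h
3. if y was not accepted, y ← ST4(x, +1, δ_t, δ_t)
4. with probability 1/t², audit: query each oracle j t² times, and
       if its minority fraction exceeds b_j − e_t, raise b_j by e_t
5. return y
```

**Theorem 4.** *Let $\alpha$ be admissible and $\varepsilon>0$.*

*(a) For every class, ST6 is $\delta$-sound. It satisfies $C_N\le(\Gamma_\alpha+\varepsilon)N\ln N$ with probability $1-o(1)$, uniformly over streams, targets and noise $\nu\le\alpha$.*

*(b) If $L=\infty$, then for every $\delta$-sound routine and every $N$ there are a stream and a target such that, under noise $\alpha$, $C_N\ge(\Gamma_\alpha-\varepsilon)N\ln N$ with probability at least $1-\delta-o(1)$. This holds even if the routine is told $N$ and may query any point of $\mathcal X$.*

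*Proof.* (a) Call an example *bad* if $\nu_j(x)>b_j$ for some $j$ when it arrives. By Hoeffding's inequality, an audited minority fraction is within $e_t$ of $\nu_j(x)$ except with probability $2e^{-2t^{3/2}}<1/2$. So each bad example causes a raise with probability at least $1/(2t^2)$. Each $b_j$ is raised at most $\lceil1/(2e_t)\rceil\le t$ times in the epoch. The expected number of bad examples in epoch $t$ is therefore at most $2nt^3$.

On an example that is not bad, step 2 accepts a wrong $y$ with probability at most $(b_j/(1-b_j))^h\le\delta_t$, by gambler's ruin. The returned label is then wrong with probability at most $2\delta_t$. On a bad example it is wrong with probability at most $\zeta_t+\delta_t$. The total error probability is at most

$$\sum_t\left(2^t\delta_t+2nt^3\zeta_t\right)=\sum_t\frac{\delta}{2t^2}<\delta.$$

We turn to the cost. With probability $1-o(1)$, every audit in the epochs $t>\frac12\log_2N$ is accurate to within $e_t$. In those epochs we then have $b_j\le\alpha_j+3e_t$ for all $j$. So the ratio chosen in step 2 is at most $\Gamma_\alpha+o(1)$.

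Consider a call that starts in such a state, on an example that is not bad. By (4), step 1 has expected cost $O(\ln t)$. Step 4 has expected cost $O(1)$. If $y$ is right, Wald's identity bounds the expected cost of step 2 by

$$\frac{c_jh}{1-2b_j}\le\frac{c_j}{\mathrm{kl}(b_j,1-b_j)}\left(\ln\frac1{\delta_t}+\ln\frac1{e_t}\right)\le(\Gamma_\alpha+o(1))\,t\ln2.$$

By Markov's inequality, step 2 then fails to accept with probability $O(1/t)$. Step 3 costs $O(t)$ in expectation when it runs, so it contributes $O(1)$. The case of a wrong $y$ contributes $O(\zeta_tt^2)$. The call on $x_i$ therefore has conditional mean cost at most $(\Gamma_\alpha+o(1))\ln i$.

Every call has conditional second moment $O(t^4)$. So the bad examples and the early epochs together cost $o(N)$ in expectation. Chebyshev's inequality for martingales now gives the claim.

(b) Write $\Gamma=\Gamma_\alpha$. We may assume $\Gamma>0$, and we fix a small $\theta>0$. We hide each label at a random depth of a tree, as in augmented indexing [Miltersen et al., 1998].

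Take a complete binary tree of examples, of depth $N^3$, with every branch realized by $\mathcal F$. Choose a uniformly random branch $\xi\in\{\pm1\}^{N^3}$, and a target that realizes it. Split the depths into $N$ consecutive blocks of size $N^2$. Choose $\ell_i$ uniformly and independently in block $i$. Let $x_i$ be the example at depth $\ell_i$ on the branch, so that its label is $\xi_{\ell_i}$.

Stop the routine before its total cost exceeds $\Gamma N\ln N$. The string $U$ of answers received before $x_i$ arrives then has entropy $O(N\ln N)$.

Given the routine's coins and $\ell_1,\dots,\ell_{i-1}$, the pair $(\xi,U)$ is independent of $\ell_i$. Under this conditioning, the chain rule gives

$$\frac1{N^2}\sum_{\ell\in\text{block }i}I(\xi_\ell;U\mid\xi_{<\ell})=O\left(\frac{\ln N}{N}\right).$$

Consider an observer of call $i$ who knows the coins, $\ell_1,\dots,\ell_i$, the prefix $\xi_{<\ell_i}$, and all answers so far. The observer knows everything that the routine knows, and also the earlier true labels. By the last display, with probability $1-o(1)$ the observer's posterior on the label of $x_i$ starts in $[1/4,3/4]$.

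Let $\Lambda$ be the observer's log odds in favor of the true label. Under either value of the label, an answer from oracle $j$ at any point is $+1$ with conditional probability in $[\alpha_j,1-\alpha_j]$. So the answer changes $\Lambda$ by a bounded amount. Given the label and the past, the mean change is at most $\mathrm{kl}(\alpha_j,1-\alpha_j)\le c_j/\Gamma$.

Call a call *cheap* if it costs at most $(1-2\theta)\Gamma\ln N$. This amount buys $O(\ln N)$ answers. By Chebyshev's inequality, the probability that call $i$ is cheap and ends with $\Lambda>(1-\theta)\ln N$ is $o(1)$, uniformly in $i$.

Call a call *hasty* if no earlier label was wrong and the label it returns has posterior error probability at least $N^{\theta-1}/2$. The observer can tell whether a call is hasty. Hence

$$\delta\ \ge\ \sum_i\mathbb P(\text{first error at }i)\ \ge\ \tfrac12N^{\theta-1}\,\mathbb E[\text{number of hasty calls}],$$

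and the expected number of hasty calls is $o(N)$.

A correct call that precedes every error and ends with $\Lambda\le(1-\theta)\ln N$ is hasty. So the expected number of cheap calls completed before the first error is $o(N)$.

Thus, with probability at least $1-\delta-o(1)$, there is no error and at most $\theta N$ completed calls are cheap. On this event, either the routine was stopped or it spent at least $(1-3\theta)\Gamma N\ln N$. In both cases $C_N\ge(1-3\theta)\Gamma N\ln N$. Some fixed branch and depths attain at least this probability. Taking $3\theta\Gamma\le\varepsilon$ completes the proof. □

## 6 Aggregation of the Bounds

**Theorem 5.** *For every class $\mathcal F$, exactly one of the following holds.*

1. *$\mathcal F$ is finite. Some $\delta$-sound routine has $\mathbb EC_N=O(1)$.*
2. *$1\le r<\infty$. Then $p^*=1-(1-\delta)^{1/r}$ is the supremum of the levels $p$ for which one $\delta$-sound routine has price at most $W_\alpha(p)$ at every admissible $\alpha$. If $a=\alpha$, or if $r=1$, the infimum of the prices of $\delta$-sound routines at $\alpha$ is exactly $W_\alpha(p^*)$.*
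3. *$L=\infty$. The optimal cost is $(\Gamma_\alpha+o(1))N\ln N$ in the sense of Theorem 4, whether or not $\alpha$ is known.*

*Proof.* By Lemma 1, the cases are exclusive and exhaustive. In the first, return the guesses of a $(0,K)$-predictor without querying. On an abstention, call ST4 with both parameters $\delta/K$. The second case follows from Theorems 2 and 3, since $W_\alpha$ is continuous and strictly decreasing. The third is Theorem 4. □

For $a=(1/2,\dots,1/2)$, Pinsker's inequality gives $\mathrm{kl}(\alpha_j,1/2)\ge\beta_j^2/2$. Together with (3) and $p^*\ge\delta/r$, this yields (2).

The price can be a round number. Take one oracle of cost $1$ with known noise bound $1/4$. At $p=3^{-h}$ the test of Lemma 2 has no overshoot, so $W_\alpha(3^{-h})=2h$. Whenever $p^*=3^{-h}$, the optimal price is exactly $2h$ queries per label.

Not knowing the noise bound is free at infinite rank, but not at rank one. For $r=1$ and one oracle, (3) shows that the ratio of the two optimal prices tends to $4$ as $\alpha\to1/2$.

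The following examples show how the rank differs from the usual dimensions.

**Sparse sets and paths.** Subsets of size at most $d$ of an infinite domain have rank $d$. For the upper bound, guess $-1$ on every new example. For the lower bound, present new examples, label abstentions $-1$, and contradict every guess until $d$ mistakes have been made.

Now take a tree of depth $d$ with infinite branching. Let the examples be its nodes other than the root, and let the hypotheses be the paths that start at the root. The same argument, presenting children of the last positive node, gives rank $d$. The VC dimension is $1$.

**Algebraic classes.** Let each example $x$ be a polynomial $P_x$ of degree at most $D$ on $\mathbb C^d$. For $z\in\mathbb C^d$, let $f_z(x)=+1$ exactly when $P_x(z)=0$. Then $r\le d$, whatever the degree.

To see this, let $V$ be the common zero set of the positive examples so far. Call an irreducible component of $V$ *live* if no negative example vanishes on all of it. Any component containing the target is live. Guess $+1$ if $P_x$ is in the span of the positive examples. Otherwise abstain if $P_x$ vanishes on a live component, and guess $-1$ if it does not.

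The largest dimension of a live component never rises, and each mistake lowers it. Each abstention enlarges the span or kills a component. The span has bounded dimension, $V$ changes only when the span grows, and $V$ has at most $D^d$ components by Bézout's inequality. So the abstentions are bounded.

For $d=1$ the rank is therefore $1$, while the VC and Littlestone dimensions are at least $\lfloor\log_2D\rfloor$.

**Thresholds and halfspaces.** Over the reals these classes have $L=\infty$. With noisy oracles, no black-box routine that returns final labels can remove the $\ln N$ from (1).

## 7 Future Directions

For $2\le r<\infty$ and unknown noise bounds, Theorem 3 rules out an improvement at all $\alpha$ together. It does not rule out a routine that pays less at one $\alpha$ and more at others. We have not described this tradeoff.

At infinite rank, queries outside the stream do not help, by Theorem 4(b). At finite rank, the proof of Theorem 3 needs the routine to query only examples it has received. We do not know what replaces the rank without that restriction.

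Finally, ST5 searches a list of all checks, and its lower-order terms depend on $n$, $\alpha$ and the class. Theorem 1 is explicit but keeps the factor $n$. An efficient routine that reaches the exact price at an explicit rate would be more useful than either.
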